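# PAC Learning of Correlated Equilibria Needs Quadratically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sample complexity of learning a correlated equilibrium (CE) depends on the number $A$ of actions per player. Known algorithms use $\widetilde O(A^2/\varepsilon^2)$ samples, while known lower bounds are linear in $A$. We prove that $\widetilde\Omega(A^2/\varepsilon^2)$ samples are necessary once $\varepsilon\le c/\log A$, even for a centralised learner in a one-shot game with $O(\log^3 A)$ players. Correlated equilibria are therefore strictly harder to learn than coarse correlated equilibria. For concurrent stochastic games with state space $S$, the bound becomes $\widetilde\Omega(|S|A^2/\varepsilon^2)$, so V-learning is optimal in $|S|$, $A$ and $\varepsilon$. More generally, for every $\varepsilon\le 1/128$, the one-shot complexity is $A\,\varepsilon^{-2}\min\{A,(\log A)^{\Theta(1/\varepsilon)}\}$ up to logarithmic factors. Without the factor $\varepsilon^{-2}$, the lower bound also holds for exact payoff queries. Thus the exponential dependence on $1/\varepsilon$ in recent swap-regret algorithms is inherent to finding an equilibrium.

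## 1 Introduction

When the dynamics of a multi-agent system are unknown, its equilibria have to be learned from interaction. He and Parker [1] give a Probably Approximately Correct (PAC) algorithm for Nash equilibria of two-player concurrent stochastic games (CSGs) [2]. Its cost is proportional to the number of joint actions, and they list more players and better scaling in the action space as open directions. With many players, Nash equilibria need exponentially many samples [3], so the standard target is a correlated equilibrium [4]. The question we address is: *how many samples does it take to learn a correlated equilibrium, and can a centralised learner do better than independent players who minimise regret?*

Two lines of work give upper bounds. In reinforcement learning, V-learning finds an $\varepsilon$-CE of an $H$-step game in $\widetilde O(H^5|S|A^2/\varepsilon^2)$ episodes, and a coarse correlated equilibrium (CCE) in $\widetilde O(H^5|S|A/\varepsilon^2)$ episodes [5]. The lower bound recorded there for both problems is the single-agent one, which is linear in $A$. In online learning, Dagan et al. [6] and Peng and Rubinstein [7] made the dependence on $A$ nearly linear for one-shot games, at the price of an exponent $1/\varepsilon$. To our knowledge, it was not known whether $A\cdot\mathrm{poly}(m,\log A,1/\varepsilon)$ samples could suffice for $m$ players.

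Ruling this out raises two difficulties.

**1) The learner chooses in hindsight.** Regret lower bounds charge a player for every round. A PAC learner may discard its mistakes and output any distribution. A hard game must therefore have a profitable deviation against every distribution over the profiles that the learner can find.

**2) Profitable deviations must not be informative.** The usual approach is to hide a long path of improving moves. For CE, however, averaging over about $1/\varepsilon$ consecutive steps of such a path already cancels the incentives to move along it. The deviations must take long shortcuts, and the learner must be unable to find those shortcuts from the payoffs.

**Contributions.** We construct games that overcome both difficulties. Each player has private passwords, and the payoffs test only a prefix of each one. Deviating to the full password is profitable, but looks the same as deviating to any other string with that prefix. We obtain three results.

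- Learning an $\varepsilon$-CE takes $\widetilde\Omega\big(A\varepsilon^{-2}\min\{A,(\log A)^{\Omega(1/\varepsilon)}\}\big)$ samples (Theorem 9). This matches the better of the two known upper bounds, up to logarithmic factors and the constant in the exponent.
- For small $\varepsilon$, CSGs require $\widetilde\Omega(|S|A^2/\varepsilon^2)$ episodes, even with centralised exploration and known transition support (Theorem 10).
- Against adaptive adversaries, the number of rounds used by the swap-regret algorithms of [6, 7] is optimal up to the constant in the exponent, until it reaches about $A$ (Corollary 11).

**Related work.** *PAC learning in stochastic games* has been studied for reachability objectives in [1, 8]. For CE, [9] and [10] also obtain bounds quadratic in $A$. For CCE with a simulator, Li et al. [11] give a minimax-optimal bound for a fixed number of players, and it is linear in $A$.

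*Swap regret* is the usual route to CE [12, 13]. The lower bounds in [6, 7, 14] require $\exp(\Omega(\varepsilon^{-\alpha}))$ rounds for constants $\alpha<1$ when there are many actions. They concern one player facing an adversary, and do not bound the cost of finding an equilibrium of a fixed game. Conditional lower bounds for learning dynamics in extensive-form games appear in [15].

*The query complexity of CE* has mainly been studied as a function of the number of players. Exponential lower bounds hold for deterministic algorithms and for exact equilibria [16, 17]. Randomised approximation is cheap when there are two actions [18].

We borrow several ideas. Excluding equilibria by summing the gains of fixed deviations is the duality argument of Hart and Schmeidler [19]. Hiding an improving path comes from Hart and Nisan [16]. Our tree mirrors the hierarchy in the algorithms and lower bounds of [6, 7], and revealing a password one symbol at a time is the classical mistake-bound adversary [20].

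## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $L=\lceil\log_2A\rceil$. Throughout, $A$ exceeds a sufficiently large absolute constant.

**Definition 1 (Games).** A *one-shot game* has $m$ players, each with action set $[A]$, and payoffs $u_i:[A]^m\to[0,1]$. A *CSG* has a finite state space $S$ and an initial state. In each state, every player chooses one of at most $A$ actions, and the joint action determines the distribution of the next state.

**Objectives.** In a CSG, each player maximises either the probability of reaching her target set, or her expected total reward over $H$ steps, with rewards in $[0,1]$.

**Solution concepts.** For a distribution $\mu$ on $[A]^m$, the *swap gain* of player $i$ is
$$g_i(\mu)=\max_{\phi:[A]\to[A]}\ \mathbb E_{a\sim\mu}\big[u_i(\phi(a_i),a_{-i})-u_i(a)\big].$$
Randomising over maps $\phi$ cannot gain more. We write $\bar g(\mu)=\frac1m\sum_i g_i(\mu)$.

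**Definition 2 ($\varepsilon$-CE).** The distribution $\mu$ is an *$\varepsilon$-CE* if $g_i(\mu)\le\varepsilon$ for all $i$. In a CSG, a correlated and possibly history-dependent strategy is an $\varepsilon$-CE if no player gains more than $\varepsilon$ from the initial state by modifying her recommended actions. The modification may depend on the history and on her current recommendation.

These are the definitions used in [5]. Allowing only deviations that ignore the recommendations gives an $\varepsilon$-CCE.

## 3 PAC learning of correlated equilibria

**Learning.** The learner is centralised, randomised, adaptive and computationally unbounded. In a one-shot game it repeatedly *requests* a profile $a$. We consider two kinds of answer:

- a *sample* consists of independent $\mathrm{Bernoulli}(u_i(a))$ bits, one per player;
- a *query* returns all the values $u_i(a)$ exactly.

In a CSG, the learner controls all players during each episode. It knows the objectives and the transition support.

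**Definition 3 (PAC learner).** A learner is *PAC* with accuracy $\varepsilon$ and budget $n$ if, on every game of the given size, it uses at most $n$ requests (or episodes) and outputs an $\varepsilon$-CE with probability at least $1/2$.

### 3.1 The password game

Fix
$$r=3L,\qquad m=48L^3,\qquad q=2m.$$
Our lower bounds extend to more players by adding dummies.

Consider an ordered tree with $T$ leaves, all at depth $D\ge1$. An internal node $v$ has $b_v\ge2$ children, written $v0,\dots,v(b_v-1)$. Put $M=2D+2$. The tree is *admissible* for $\varepsilon$ if
$$\sum_{v\text{ internal}}q^{\,b_v-1}\le \frac A2,\qquad T\le\frac A4,\qquad M\le\min\Big\{2L,\frac1{32\varepsilon}\Big\}.$$
We call the rightmost leaf *last*. The *pivot* of any other leaf is the deepest ancestor at which the path to that leaf does not take the last child.

**Actions and secrets.** For each internal node $v$, reserve a block $C_v\subseteq[A]$ and identify it with the set of strings $[q]^{b_v-1}$. The blocks are disjoint and public. The remaining actions, at least $A/2$ of them, form the *pool*. The following secrets are drawn independently:

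- a uniform *password* $s_{i,v}\in C_v$ for each player $i$ and internal node $v$;
- a uniform injection $\ell\mapsto w_\ell$ from the leaves into the pool. We call $w_\ell$ the *token* of $\ell$.

The *rank* of $z\in C_v$ for player $i$ is the length of the longest common prefix of $z$ and $s_{i,v}$. It lies in $\{0,\dots,b_v-1\}$.

**Walks.** The actions of any set of players define a *walk* from the root to a leaf. At $v$, the walk moves to $vj$, where $j$ is the largest index such that at least $r$ of these players play an action in $C_v$ of rank at least $j$. If no positive index qualifies, then $j=0$. A profile is *final* if the walk of all $m$ players ends at the last leaf.

**Definition 4 (Password game).** Let $v_0,\dots,v_D=\ell$ be the walk of $a_{-i}$, with $v_{d+1}=v_dj_d$. The *score* of player $i$ is given by the first applicable line of
$$
R_i(a)=\begin{cases}
2D+2 & \text{if } v_d \text{ is the pivot of }\ell,\ a_i\in C_{v_d}\text{ has rank}>j_d,\text{ and another player plays }w_\ell,\\
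2D+1 & \text{if } a_i=w_\ell,\\
D+1+d & \text{if } a_i\in C_{v_d}\text{ has rank}\ge j_d,\text{ for some } d<D,\\
0&\text{otherwise.}
\end{cases}
$$
Her payoff is $u_i(a)=\frac12+8\varepsilon R_i(a)\in[\frac12,\frac34]$.

Scores increase with depth along the current walk. Finding the token of the current leaf exposes one more symbol of each password at the pivot, and this lets the learner move the walk to the next leaf. We will show that the learner must work through a constant fraction of the leaves in this way, whereas a deviating player can use her full passwords at once.

## 4 Lower bounds

The argument has three steps.

1. In Section 4.1, we show that every $\varepsilon$-CE puts constant mass on final profiles.
2. In Section 4.2, we show that finding a final profile costs about $TA/\varepsilon^2$ samples.
3. In Section 4.3, we choose the tree and derive the main results.

### 4.1 Where the equilibria lie

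**Lemma 5 (Localisation).** *For every choice of secrets and every distribution $\mu$,*
$$\mu(\text{final})\ \ge\ \frac14-\frac{\bar g(\mu)}{8\varepsilon}.$$
*In particular, every $\varepsilon$-CE has $\mu(\text{final})\ge1/8$.*

*Proof sketch.* A player told to play an action of rank $j$ in $C_v$ deviates to her password at the child $vj$, or to its token if it is a leaf. With small probability she plays her root password instead. At a non-final profile, this helps every player except those who determine the walk or are ahead of it. There are at most $rD+1$ of those, which is too few to cancel the gains of the rest. The full proof is in Appendix A. ∎

### 4.2 The cost of search

Put $\eta=1/(64M)$ and $\kappa=384\,mM^2\varepsilon^2$. Let $k=1+\lfloor\eta^2/\kappa\rfloor$ for samples, and $k=1$ for queries.

Consider a learner that makes at most $n$ requests and then outputs a single profile. We append $k$ requests of that profile to its run. For a node $x=vj$ with $j\ge1$, let $\mathrm{prev}(x)$ be the rightmost leaf in the subtree of $v(j-1)$. We say that a request $a$

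- *hits* $x=vj$ if at least $r$ players play actions in $C_v$ of rank at least $j$;
- *visits* a leaf $\ell$ if the walk of $a_{-i}$ ends at $\ell$ for some $i$;
- *solves* $\ell$ if it visits $\ell$ and some player plays $w_\ell$.

The node $x$ is *guessed* if it is hit at least $k$ times, and fewer than $k$ requests solve $\mathrm{prev}(x)$ before the $k$-th hit. A leaf is *cheap* if at least $k$ of its first $\lfloor n_0\rfloor$ visits solve it, where $n_0=\eta kA/(4m)$.

**Lemma 6 (Shortcuts are rare).** *Suppose $n+k\le kA^2$. Each node $vj$ with $j\ge 1$ is guessed with probability at most $2\eta$, and each leaf is cheap with probability at most $2\eta$.*

*Proof sketch.* We compare the game with one from which the relevant secret has been erased. The two differ only on requests that hit or solve, and $O(k)$ answers to such requests cannot tell them apart. In the erased game the learner guesses blindly. The full proof is in Appendix B. ∎

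**Proposition 7 (Search cost).** *Suppose a learner makes at most $n$ requests and outputs a final profile with probability at least $1/32$, where the probability includes the choice of secrets. Then*
$$n\ \ge\ n^\star:=\frac{kTA}{2^{16}m^2M}.$$

*Proof sketch.* If the output is final, each other leaf must have been solved $k$ times, unless one of at most $D$ specific nodes was guessed. Most solved leaves are not cheap, and each of those takes more than $n_0$ visits. The full proof is in Appendix B. ∎

### 4.3 Sample complexity

Define
$$\Lambda(A,\varepsilon)=\min\big\{A,\ L^{1/(1200\varepsilon)}\big\}.$$

**Lemma 8 (Choice of tree).** *For $0<\varepsilon\le1/128$, there is an admissible tree with $T\ge\Lambda(A,\varepsilon)/(384L^{3.5})$. For $\varepsilon\le1/(64L)$, there is one with $T\ge A/(384L^{3.5})$.*

The proofs of this lemma and of the remaining results are in Appendix C.

**Theorem 9 (Lower bound for one-shot games).** *Let $0<\varepsilon\le1/128$. On games with $48L^3$ players and $A$ actions each, every PAC learner with accuracy $\varepsilon$ needs at least*
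$$\frac{A\,\Lambda(A,\varepsilon)}{\varepsilon^2L^{18}}\ \text{ samples},\qquad\text{or at least}\qquad \frac{A\,\Lambda(A,\varepsilon)}{L^{11}}\ \text{ queries}.$$
*For $\varepsilon\le1/(1200L)$, these bounds are $A^2/(\varepsilon^2L^{18})$ and $A^2/L^{11}$.*

*Proof sketch.* Draw one profile from the learner's output. By Lemma 5 it is final with probability at least $1/16$, so Proposition 7 applies. ∎

**Matching upper bounds.** V-learning with one state and one step uses $\widetilde O(A^2/\varepsilon^2)$ samples [5]. The algorithms of [6, 7] reach average swap regret $\varepsilon$ in $(\log A/\varepsilon)^{O(1/\varepsilon)}$ rounds. Each round can be simulated with $O(mAL/\varepsilon^2)$ samples, as in the proof of Corollary 11. For $\varepsilon\ge1/L$ this totals $A\,L^{O(1/\varepsilon)}$ samples, and for smaller $\varepsilon$ the first bound applies. Hence, up to logarithmic factors, the sample complexity is
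$$\frac{A}{\varepsilon^2}\,\min\big\{A,\ (\log A)^{\Theta(1/\varepsilon)}\big\}.$$
By contrast, an $\varepsilon$-CCE needs only $\widetilde O(A/\varepsilon^2)$ samples [5].

**Theorem 10 (Lower bound for CSGs).** *Let $m=48L^3$, $|S|\ge2m+4$ and $0<\varepsilon\le1/(64mL)$. On $m$-player CSGs with reachability objectives, every PAC learner with accuracy $\varepsilon$ needs at least*
$$\frac{|S|A^2}{\varepsilon^2L^{24}}$$
*episodes. This holds even if every play is absorbed after two steps, and even if episodes are replaced by simulator calls. For $H$-step total rewards, with $H\ge3$ and $\varepsilon\le(H-2)/(64mL)$, the bound is multiplied by $(H-2)^2$.*

For constant horizon, this matches the $\widetilde O(H^5|S|A^2/\varepsilon^2)$ bound of [5] up to logarithmic factors.

**Extension to online learning.** An online algorithm chooses distributions $p_t$ on $[A]$ and then observes reward vectors $y_t\in[0,1]^A$. Its *swap regret* is $\max_\phi\sum_t\sum_zp_t(z)\big(y_t(\phi(z))-y_t(z)\big)$.

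**Corollary 11 (Swap regret).** *Let $0<\varepsilon\le1/128$. If an algorithm has expected swap regret at most $\varepsilon N/2$ after $N$ rounds against every adaptive adversary, then $N\ge\Lambda(A,\varepsilon)/L^{23}$.*

## 5 Conclusion

With polylogarithmically many players, a centralised learner cannot find correlated equilibria substantially faster than players who minimise swap regret. At high accuracy the cost is quadratic in the number of actions, a factor of $A$ above the cost of a CCE. A nearly linear dependence on $A$ is possible only with an exponential dependence on $1/\varepsilon$. Appendix D describes the cases that remain open.

## A Proof for localisation (Lemma 5)

**The deviations.** Let $e_i(x)=s_{i,x}$ for an internal node $x$, and $e_i(x)=w_x$ for a leaf $x$. Define $\phi_i:[A]\to[A]$ as follows.

- An action in $C_v$ of rank $j$ is sent to $e_i(vj)$.
- The token of a leaf with pivot $v$ is sent to $s_{i,v}$.
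- Every other action is fixed.

When recommended $a_i$, player $i$ plays her root password with probability $1/M$, and $\phi_i(a_i)$ otherwise. Let $\Gamma_i(a)$ be the expected change in her score. Scores lie in $[0,M]$, so $\Gamma_i(a)\ge-M$.

**Marked players.** Fix a profile $a$, and let $v_0,\dots,v_D=\ell$ be its walk, with $v_{d+1}=v_dj_d$. For each $d<D$, mark the $r$ players of highest rank among those who play in $C_{v_d}$. Break ties arbitrarily, and mark all of them if there are fewer than $r$. If anyone plays $w_\ell$, also mark one such player. At most $rD+1\le rM/2$ players are marked.

An unmarked player $i$ has three properties.

(i) The walk of $a_{-i}$ equals the walk of $a$, because $j_d$ is determined by the players marked at $v_d$.

(ii) If $a_i\in C_{v_d}$, then its rank is at most $j_d$, because $r$ marked players have at least that rank.

(iii) If $a_i=w_\ell$, then another player also plays $w_\ell$.

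**Gains of an unmarked player.** By (i), all her scores are computed along the walk of $a$. Her root password has maximal rank, so it scores at least $D+1$. There are three cases.

*Case 1: $R_i(a)=0$.* Scores are nonnegative, so $\Gamma_i(a)\ge(D+1)/M=1/2$.

*Case 2: $R_i(a)>0$ and $a_i\in C_{v_d}$.* By (ii), the rank of $a_i$ is exactly $j_d$. Hence $R_i(a)=D+1+d$ and $\phi_i(a_i)=e_i(v_{d+1})$. This action scores at least $D+2+d$, whether $v_{d+1}$ is internal or a leaf. Moving to the root password loses at most $D$. Therefore
$$\Gamma_i(a)\ \ge\ \Big(1-\frac1M\Big)-\frac DM=\frac12.\tag{1}$$

*Case 3: $a_i=w_\ell$.* Here $R_i(a)=2D+1$. If $\ell$ is not last, then $\phi_i(a_i)$ is her password at the pivot $v_d$, whose rank is $b_{v_d}-1>j_d$. By (iii) it scores $2D+2$, so (1) holds again. If $\ell$ is last, then $\Gamma_i(a)\ge-D/M\ge-1/2$.

**Summation.** We have $rM^2\le12L^3=m/4$. If $a$ is not final, then
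$$\sum_i\Gamma_i(a)\ \ge\ \frac m2-\frac{rM}{2}\Big(M+\frac12\Big)\ \ge\ \frac m4.$$
If $a$ is final, the sum is at least $-m/2-rM^2/2\ge-3m/4$. In both cases,
$$\frac1m\sum_i\Gamma_i(a)\ \ge\ \frac14-\mathbf 1[a\text{ is final}].$$
Since $u_i=\frac12+8\varepsilon R_i$, we have $\mathbb E_{a\sim\mu}\Gamma_i(a)\le g_i(\mu)/(8\varepsilon)$. Taking expectations proves the lemma. ∎

Fewer than $m$ players are marked, so property (i) also shows that **every final profile visits the last leaf**.

## B Proofs for the cost of search (Lemma 6 and Proposition 7)

We may assume that the learner respects its budget on every sequence of answers, by stopping it if necessary.

**Lemma 12 (Change of measure).** *Let $G$ and $G'$ be games with payoffs in $[\frac12,\frac12+8\varepsilon M]$ that agree outside a set $Z$ of profiles. Stop the run just after its $(2k-1)$-st request in $Z$, if there is one, and before that request is answered. The stopped transcripts under $G$ and $G'$ have total variation distance at most $\eta$.*

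*Proof.* For queries, $k=1$ and no request in $Z$ is answered, so the two transcripts have the same law.

For samples and $p,p'\in[\frac12,\frac34]$,
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}\le6(p-p')^2.$$
Thus an answer to a request in $Z$ contributes at most $6m(8\varepsilon M)^2=\kappa$ to the divergence, and other answers contribute nothing. By the chain rule, the total divergence is at most $(2k-2)\kappa$. Pinsker's inequality bounds the distance by $\sqrt{(k-1)\kappa}\le\eta$. ∎

**Proof of Lemma 6.** Hits, visits and solutions are always defined using the true secrets. For fixed secrets they are properties of the requested profiles, so they are also defined when the learner is run on a different game.

*Guessed nodes.* Let $x=vj$ with $j\ge1$. Fix all secrets except the symbols in positions $j,\dots,b_v-1$ of the passwords at $v$. Let $G$ be the password game. Define $G'$ by the same rules, but with every rank $\rho$ in $C_v$ replaced by $\min\{\rho,j-1\}$. Then $G'$ does not depend on the unfixed symbols.

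Let $Z$ be the set of profiles that hit $x$ or solve $\mathrm{prev}(x)$. We check that the two games agree at every $a\notin Z$. Since $a$ does not hit $x$, the walk of each $a_{-i}$ is the same in both games. If this walk passes through $v$, it takes a child of index $j'\le j-1$.

The score then tests the rank of an action in $C_v$ against $j'$, and possibly against $j'+1$. Truncation affects such a test only when its threshold is $j$. That requires $j'=j-1$, that $v$ be the pivot of the walk's leaf, and that another player play the token of this leaf. The leaf would then be $\mathrm{prev}(x)$, and $a$ would solve it. This contradicts $a\notin Z$.

Whether $x$ is guessed can be decided from the stopped transcript of Lemma 12. Indeed, among $2k-1$ requests in $Z$, either $k$ hit $x$ or $k$ solve $\mathrm{prev}(x)$. Apply Lemma 12 for each value of the unfixed symbols and average. This gives
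$$\Pr_G(x\text{ is guessed})\le\eta+\Pr_{G'}(x\text{ is hit at least }k\text{ times}).$$

Under $G'$, the requests are independent of the $j$-th symbols of the passwords at $v$. These symbols are uniform and independent across players. A hit requires some $r$ players to match their symbols, so each request hits $x$ with probability at most
$$\binom mr q^{-r}\le2^{-r}\le A^{-3}.$$
By Markov's inequality, there are at least $k$ hits with probability at most $(n+k)A^{-3}/k\le1/A\le\eta$.

*Cheap leaves.* Fix all secrets except $w_\ell$. This token is then uniform on at least $A/2-T\ge A/4$ pool actions. Let $G'$ be the game in which $\ell$ has no token, so that the first two lines of Definition 4 never apply to a walk ending at $\ell$.

The games $G$ and $G'$ agree outside the set $Z$ of profiles that solve $\ell$. Whether $\ell$ is cheap can be decided from the stopped transcript. Walks do not depend on tokens, so under $G'$ the sequence of requests that visit $\ell$ is independent of $w_\ell$. Each such request contains $w_\ell$ with probability at most $4m/A$. Lemma 12 and Markov's inequality give
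$$\Pr_G(\ell\text{ is cheap})\le\eta+\frac{4mn_0}{Ak}=2\eta.\qquad∎$$

**Proof of Proposition 7.** If $n+k>kA^2$, then $n\ge n^\star$ already. Otherwise Lemma 6 applies.

Fix a leaf $\ell$ that is not last. For each node $vj$ on the path to $\ell$ with $j<b_v-1$, including $\ell$ itself, call $v(j+1)$ a *guard* of $\ell$. There are at most $D$ guards.

*Claim.* If the output is final and no guard of $\ell$ is guessed, then $\ell$ is solved at least $k$ times.

Call a node *finished* if the rightmost leaf of its subtree is visited at least $k$ times. We show by induction that every node on the path to $\ell$ is finished. The root is finished, because the $k$ appended requests are final.

Let $v$ be a finished node on the path, and let $vj$ be the next node. If $j=b_v-1$, then $vj$ has the same rightmost leaf as $v$, so it is finished.

Suppose instead that $j<b_v-1$. Every request that visits the rightmost leaf below $v$ hits the last child of $v$, and therefore also hits $v(j+1)$. This guard is thus hit at least $k$ times. It is not guessed, so $\mathrm{prev}(v(j+1))$ is solved at least $k$ times. This is the rightmost leaf of the subtree of $vj$, so $vj$ is finished. When $v$ is the pivot of $\ell$, that leaf is $\ell$ itself, which proves the claim.

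A leaf that is solved at least $k$ times and is not cheap has more than $n_0$ visits. By Lemma 6 and a union bound over $\ell$ and its guards,
$$\Pr(\ell\text{ has more than }n_0\text{ visits})\ \ge\ \frac1{32}-2\eta(D+1)=\frac1{64}.$$
Each request visits at most $m$ leaves. Summing the expected numbers of visits over the $T-1\ge T/2$ leaves that are not last gives
$$m(n+k)\ \ge\ \frac{Tn_0}{128}=\frac{kTA}{2^{15}mM}.$$
Hence $n+k\ge2n^\star$. For large $A$ we have $n^\star\ge k$, and so $n\ge n^\star$. ∎

## C Proofs for sample complexity (Section 4.3)

**Proof of Lemma 8.** Let $b=\lfloor\sqrt L\rfloor$ and $D_2=\lceil b\log_2q\rceil$. Let $D_1$ be the largest integer with $b^{D_1}2^{D_2}\le A/(4q)$. Then $D_1=\Theta(L/\log L)$. For large $A$,
$$D_2\le D_1,\qquad D_1+D_2\le L-1,\qquad b\ge L^{1/3}.$$

The *full tree* has $D_1$ levels with branching $b$, followed by $D_2$ binary levels. Its number of leaves satisfies
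$$\frac A{4q}\ \ge\ T\ >\ \frac A{4qb}\ \ge\ \frac{A}{384L^{3.5}}.$$
The blocks of the upper levels contain at most $b^{D_1}q^b\le T$ actions in total. Those of the lower levels contain at most $qT$. Together they contain at most $2qT\le A/2$ actions.

Put $D'=\lfloor1/(64\varepsilon)\rfloor-1$. Since $\varepsilon\le1/128$, we have $D'\ge\max\{1,1/(192\varepsilon)\}$. Every tree of depth at most $D'$ has $M\le1/(32\varepsilon)$.

If $D_1+D_2\le D'$, the full tree is admissible. This includes the case $\varepsilon\le1/(64L)$. Otherwise $D'<2D_1$, and we keep only the top $\lceil D'/2\rceil\le D_1$ levels. The resulting tree is admissible and has at least $b^{D'/2}\ge L^{1/(1152\varepsilon)}$ leaves. ∎

For samples, $k\ge\eta^2/\kappa\ge1/(2^{21}mM^4\varepsilon^2)$. Substituting $m=48L^3$ and $M\le2L$ into the definition of $n^\star$, we obtain an absolute constant $c>0$ such that
$$n^\star\ge\frac{c\,TA}{\varepsilon^2L^{14}}\ \text{ for samples},\qquad n^\star\ge\frac{c\,TA}{L^{7}}\ \text{ for queries}.\tag{2}$$

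**Proof of Theorem 9.** Run a PAC learner on the random password game for the tree of Lemma 8, and draw one profile from its output. By Lemma 5, this profile is final with probability at least $\frac12\cdot\frac18=\frac1{16}$. By Proposition 7, the learner's budget is at least $n^\star$.

Both bounds now follow from (2) and Lemma 8, since the spare factor $\sqrt L$ absorbs the constants for large $A$. Finally, if $\varepsilon\le1/(1200L)$, then $L^{1/(1200\varepsilon)}\ge L^L\ge A$, so $\Lambda(A,\varepsilon)=A$. ∎

**Proof of Theorem 10.** Put $\varepsilon'=m\varepsilon\le1/(64L)$ and $J=|S|-m-2\ge|S|/2$. Draw independent password games $u^1,\dots,u^J$ with parameter $\varepsilon'$, using the full tree. Build a CSG as follows.

- From the initial state, where there are no choices, play moves to a uniformly random state $j\in[J]$.
- At $j$, the players choose a profile $a$. For each $i$, play moves to an absorbing state $t_i$ with probability $u_i^j(a)/m$. With the remaining probability it moves to a sink.
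- The target of player $i$ is $t_i$.

The support of the transition kernel does not depend on the secrets. A transition from $j$ can be simulated with one sample of $u^j$: choose $i$ uniformly, move to $t_i$ if the $i$-th bit is $1$, and move to the sink otherwise.

Let $\mu_j$ be the distribution of the joint action at $j$ under the learner's output. A deviating player may use a different map in each state. If the output is an $\varepsilon$-CE, it follows that
$$\frac1J\sum_{j}g_i^j(\mu_j)\le m\varepsilon=\varepsilon'\qquad\text{for every }i,$$
where $g_i^j$ is the swap gain in $u^j$. Lemma 5 then gives $\frac1J\sum_j\mu_j(\text{final})\ge1/8$.

Suppose the learner uses $K\le Jn^\star/32$ episodes or simulator calls. Given an unknown random password game, place it at a uniformly random index $j$ and generate the other games privately. Simulate the learner, and output a profile drawn from $\mu_j$.

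The index $j$ is independent of the resulting CSG and of the learner's run. Hence the profile is final with probability at least $1/16$, and the expected number of samples of the unknown game is at most $K/J$. By Markov's inequality, this number reaches $n^\star$ with probability at most $1/32$. Aborting just before that happens gives a learner that uses fewer than $n^\star$ samples and succeeds with probability at least $1/32$. This contradicts Proposition 7.

Therefore $K>Jn^\star/32$. By (2), applied with $\varepsilon'=48L^3\varepsilon$, this is at least $|S|A^2/(\varepsilon^2L^{24})$ for large $A$.

For total rewards, give player $i$ reward $1$ at each step spent in $t_i$, and $0$ elsewhere. All values and gains are multiplied by $H-2$, so the bound above applies with accuracy $\varepsilon/(H-2)$. ∎

**Proof of Corollary 11.** Run one copy of the online algorithm for each player in the password game for the tree of Lemma 8. Let $p_{i,t}$ be the distribution chosen by player $i$ in round $t$. Define
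$$y_{i,t}(z)=\mathbb E\,u_i(z,a_{-i}),$$
where the other actions are drawn independently from the other players' distributions in that round.

Estimate each $y_{i,t}(z)$ from $\lceil8\ln(2A)/\varepsilon^2\rceil$ fresh samples, and give the estimated vector $\hat y_{i,t}$ to copy $i$. From the viewpoint of that copy, the vectors come from an adaptive adversary. The standard bound on the expected maximum of sub-Gaussian variables gives $\mathbb E\|\hat y_{i,t}-y_{i,t}\|_\infty\le\varepsilon/4$.

Let $\mu=\frac1N\sum_t\bigotimes_ip_{i,t}$. Then
$$\mathbb E\,g_i(\mu)\le\frac\varepsilon2+2\cdot\frac\varepsilon4=\varepsilon\qquad\text{for every }i.$$
By Lemma 5, a profile drawn from $\mu$ is final with probability at least $1/8$. The procedure uses $O(NAL^4/\varepsilon^2)$ samples. By Proposition 7, this is at least $n^\star\ge A\,\Lambda(A,\varepsilon)/(\varepsilon^2L^{18})$. Hence $N\ge\Lambda(A,\varepsilon)/L^{23}$ for large $A$. ∎

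## D Limitations

**Number of players.** Lemma 5 needs the unmarked players to outweigh the marked ones, which is why we use $\Theta(\log^3A)$ players. We do not settle the case of a constant number of players, including the two-player setting of [1].

**Horizon.** Theorem 10 is tight in $|S|$, $A$ and $\varepsilon$. Its factor $H^2$ does not match the $H^5$ in the upper bound of [5].

**Constants.** We have not optimised the logarithmic factors or the constant in the exponent. The bounds are asymptotic in $A$.

**Oblivious adversaries.** The adversary in Corollary 11 is adaptive. We do not prove the same bound for oblivious adversaries.
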